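Claude

*Autonomous unpublished manuscript*

Article

# Maximal Group Asymmetry of a Log-Concave Distribution

**Abstract:** Sakhanenko's tests for symmetry under a compact linear group, up to an unknown affine map, measure asymmetry by a supremum over a class of functions. We ask how far, in such a norm, an isotropic log-concave distribution on $\mathbb R^d$ can be from the symmetric ones when the group moves $k$ dimensions. The largest distance has exact order $\sqrt{k/d}$ for characteristic functions on the unit ball if $k\ge\log^3d$, and for half-spaces if $k\ge d^{3/5}\log^{6/5}d$. For both classes it tends to zero if and only if $k=o(d)$. One explicit distribution gives the lower bound for all groups, and its total variation distance from every nontrivial symmetry hypothesis exceeds an absolute constant. For $j$-dimensional projections observed with standard Gaussian noise, the largest distance tends to zero if $jk=o(d/\log^3d)$ and stays bounded below if $jk\ge d$.

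**Keywords:** group symmetry; log-concave distribution; half-space distance; Stein kernel

**Classification:** MSC 62G10, 60E15, 52A23

## 1. Introduction

Fix a compact group $\mathcal S$ of linear transformations of $\mathbb R^d$. Following Sakhanenko [1], call a distribution $\mathcal S$-symmetric if some nonsingular affine image of it is $\mathcal S$-invariant, and write $\mathcal E_{\mathcal S}$ for the set of such distributions. Conjugating the group does not change this set, so we assume $\mathcal S\subset O(d)$. We say that $\mathcal S$ *moves $k$ dimensions* if the vectors fixed by all of $\mathcal S$ form a subspace of codimension $k$.

**Example 1.** Sign changes of $k$ coordinates move $k$ dimensions. For $k=1$ the hypothesis is symmetry in an unknown mirror.

**Example 2.** Orthogonal transformations of $k$ coordinates move $k$ dimensions. For $k=d$ the hypothesis is ellipsoidal symmetry.

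**Example 3.** Permutations of $k+1$ coordinates move $k$ dimensions. The group of a regular polygon, acting on two coordinates, moves two.

The tests of [1], which extend those of [2], compare the empirical distribution with its symmetrization uniformly over a class of functions. With half-spaces, for instance, they are consistent against every fixed alternative that meets certain regularity conditions. See [3] for related symmetry models and [4] for a recent test with an unknown mirror. In all of this work the dimension is fixed.

We study whether the signal behind this consistency survives in high dimension. If $k=o(d)$, it does not: *every* log-concave distribution agrees with a single $\mathcal S$-symmetric one, up to $o(1)$, on all half-spaces at once. We find the exact order of the largest possible discrepancy in the ranges of $k$ given in the abstract, and construct a distribution that attains it.

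The closest earlier results concern random projections. Naor and Romik [5] and Klartag [6] obtain nearly Gaussian marginals inside a random subspace. This controls half-spaces whose normals lie in that subspace, whereas symmetry involves all normals. Hall and Li [7], Leeb [8], and Steinberger and Leeb [9] allow all other directions, but they control at most two conditional moments, given a random projection of dimension $o(\log d)$. Our bound controls the whole distribution in every direction, and the subspace may have dimension proportional to $d$.

Section 2 fixes notation, Section 3 states the results, and Section 4 describes the extremal distribution. Section 5 contains the proofs and Section 6 says what remains open. The results that we quote are listed as (A1)–(A6) in the Appendix.

## 2. Notations and Preliminaries

Throughout, $d\ge3$ and $\ell=\log^3d$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $G$ for a standard Gaussian vector independent of everything else, and $\pi_W$ for the orthogonal projection onto $W$. The operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_*$. The $L_p$ norm of a random variable is $\|\cdot\|_p$.

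Let $\mathcal L_d$ be the set of log-concave distributions on $\mathbb R^d$ that are isotropic, that is, have mean zero and identity covariance. For a class of functions $\mathcal F$ put
$$\|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf-Qf|,\qquad \Delta_{\mathcal F}(P,\mathcal S)=\inf_{Q\in\mathcal E_{\mathcal S}}\|P-Q\|_{\mathcal F},\qquad \Delta_{\mathcal F}(\mathcal S)=\sup_{P\in\mathcal L_d}\Delta_{\mathcal F}(P,\mathcal S).$$
No moment or shape condition is placed on $Q$. We use three classes, each invariant under $O(d)$.

- $\mathcal H$ consists of the indicators of half-spaces, as in Examples 1.1 and 2.3 of [1]. This class is affine invariant, so isotropy is no restriction for it.
- $\mathcal T=\{e^{it\cdot x}:|t|\le1\}$, as in Example 2.5 of [1].
- $\mathcal M_j$, for $1\le j\le d$, consists of the functions $x\mapsto\mathbb E\varphi(\pi_W(x+G))$, where $\dim W\le j$ and $\varphi$ is Borel with $|\varphi|\le1$.

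Thus $\frac12\|P-Q\|_{\mathcal M_j}$ is the largest total variation distance $d_{TV}$ between noisy $j$-dimensional projections. Taking $\varphi(y)=\cos(t\cdot y+a)$ shows that
$$\|P-Q\|_{\mathcal T}\le2\|P-Q\|_{\mathcal M_1}.\tag{1}$$

For $X\sim P\in\mathcal L_d$ and a subspace $E$, let $P^E$ be the distribution of $\pi_{E^\perp}X+\pi_EG$. It belongs to $\mathcal L_d$ and is invariant under all orthogonal transformations of $E$. Hence $P^E\in\mathcal E_{\mathcal S}$ for every group that moves at most $\dim E$ dimensions.

## 3. Main Results

**Theorem 1** *Let $P\in\mathcal L_d$ and let $E$ be a uniformly distributed $k$-dimensional subspace, $1\le k\le d$. With probability at least $1-2e^{-k-\ell}$,*
$$\|P-P^E\|_{\mathcal H}\le C\Big(\sqrt{k/d}+(\ell/d)^{1/5}\Big),\qquad \|P-P^E\|_{\mathcal T}\le C\sqrt{(k+\ell)/d},$$
*and, for all $j$,*
$$\|P-P^E\|_{\mathcal M_j}\le C\sqrt{\min(j,k)\,(k+j\ell)/d}.$$

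**Theorem 2** *The distribution $P_*\in\mathcal L_d$ of Section 4 has the following property. For every compact group $\mathcal S$ that moves $k\ge1$ dimensions, and for all $j$,*
$$\Delta_{\mathcal H}(P_*,\mathcal S)\ge c\sqrt{k/d},\qquad \Delta_{\mathcal T}(P_*,\mathcal S)\ge c\sqrt{k/d},\qquad \Delta_{\mathcal M_j}(P_*,\mathcal S)\ge c\min(1,jk/d).$$
*In particular, taking $j=d$, we have $d_{TV}(P_*,Q)\ge c$ for every $Q\in\mathcal E_{\mathcal S}$.*

Comparing the two theorems gives the next statement. For its last sentence, note that $k^2\ge d\ell$ and $jk\le d$ imply $j\ell\le k$.

**Corollary 1** *Let $\mathcal S$ move $k\ge1$ dimensions. Limits are taken as $d\to\infty$, with $\mathcal S$ and $j$ depending on $d$.*

1. *$\Delta_{\mathcal T}(\mathcal S)\asymp\sqrt{k/d}$ if $k\ge\log^3d$, and $\Delta_{\mathcal H}(\mathcal S)\asymp\sqrt{k/d}$ if $k\ge d^{3/5}\log^{6/5}d$.*
2. *Each of $\Delta_{\mathcal H}(\mathcal S)$ and $\Delta_{\mathcal T}(\mathcal S)$ tends to zero if and only if $k=o(d)$.*
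3. *$\Delta_{\mathcal M_j}(\mathcal S)$ tends to zero if $jk=o(d/\log^3d)$, and only if $jk=o(d)$. When $k^2\ge d\log^3d$, the latter condition is also sufficient.*

We now turn to the statistic $T_n$ of [1]. Let $m_f$ be the Haar average of $f\circ S$ over $S\in\mathcal S$. If $A$ is the map used to standardize $X\sim P$, the population counterpart of $n^{-1/2}T_n$ is
$$a_{\mathcal F}(P,A)=\sup_{f\in\mathcal F}|\mathbb Ef(AX)-\mathbb Em_f(AX)|.$$
For $P\in\mathcal L_d$, the maps that give mean zero and identity covariance are the orthogonal ones. Let $A$ be orthogonal, and let $E$ be the preimage under $A$ of the orthogonal complement of the fixed space of $\mathcal S$. For each of our three classes,
$$\Delta_{\mathcal F}(P,\mathcal S)\le a_{\mathcal F}(P,A)\le2\|P-P^E\|_{\mathcal F}.$$
The first inequality holds because $a_{\mathcal F}(P,A)$ is the distance from $P$ to its symmetrization. The second holds because $a_{\mathcal F}(P^E,A)=0$ and $m_f$ is an average of members of $\mathcal F$.

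**Corollary 2** *Let $P\in\mathcal L_d$ and let $\mathcal S$ move $k\ge1$ dimensions. For all $A\in O(d)$ outside a set of Haar measure $2e^{-k-\ell}$, the quantity $a_{\mathcal F}(P,A)$ obeys the upper bounds of Theorem 1. For $P=P_*$ it obeys the lower bounds of Theorem 2 for every $A\in O(d)$.*

## 4. Detailed example

Let $\xi_i+2/3$ have density $2x$ on $[0,1]$, let $\zeta_i$ be uniform on $[-1/4,1/4]$, and put $q_i=e_i+2e_{i+1}$. Define $P_*$ as the distribution of
$$X=\Gamma+\sum_{i=1}^d\xi_ie_i+\sum_{i=1}^{d-1}\zeta_iq_i,$$
where all terms are independent and $\Gamma$ is the centered Gaussian vector that makes $X$ isotropic. The skewed variables $\xi_i$ mark the coordinate axes, and the variables $\zeta_i$ record their order. We need three properties.

1. Since $\|\sum q_iq_i^T\|\le9$, the two sums together have covariance at most $(\frac1{18}+\frac9{48})I\le\frac14I$. So $\Gamma$ exists, $P_*\in\mathcal L_d$, and the characteristic function satisfies $|\hat P_*(t)|\le e^{-3|t|^2/8}$ for real $t$. The density is a Schwartz function, so it meets condition (S1) of [1].

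2. The third and fourth cumulant tensors are
$$\kappa_3=\gamma\sum e_i^{\otimes3},\qquad \kappa_4=\gamma'\sum e_i^{\otimes4}+\gamma''\sum q_i^{\otimes4},$$
with absolute constants $\gamma,\gamma',\gamma''$, of which $\gamma$ and $\gamma''$ are nonzero. Both are bounded by $C$ as multilinear forms on unit vectors. For $a\ne b$, the entry $\kappa_4(e_a,e_b,e_b,e_b)$ equals $8\gamma''$ if $b=a+1$, equals $2\gamma''$ if $b=a-1$, and is zero otherwise.

3. The characteristic functions of $\xi_i$ and $\zeta_i$ are within $1/2$ of $1$ on the complex discs of radii $1$ and $3$, respectively. Hence, for $t\in\mathbb C^d$ with $|t|\le1$,
$$\hat P_*(t)=\exp\Big(-\tfrac12\sum t_i^2+\sum\psi(t_i)+\sum\chi(q_i\cdot t)\Big),\tag{2}$$
where $\psi$ and $\chi$ are analytic on those discs, with derivatives bounded by $C|z|^2$.

## 5. Proofs

Theorem 1 rests on the fact that the errors in Gaussian integration by parts form a set of small Gaussian width. Lemma 1 supplies a Stein kernel by means of Eldan's stochastic localization [10]. It is close in spirit to the polylogarithmic bounds of Mikulincer and Shenfeld [11], and its first step is a dual form of Fathi's bound for uniformly log-concave measures [12]. Lemma 4 uses Good's formula for cumulants [13].

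Put $p=2+\log d$. In Lemmas 1 and 2, $X\sim P\in\mathcal L_d$ has compact support.

**Lemma 1** *There are a number $\Lambda$ with $1\le\Lambda\le C\log d$ and a random matrix $\tau=\tau(X)$ such that $\big\|\,\|\tau\|\,\big\|_p\le\Lambda$ and*
$$\mathbb E[Xh(X)]=\mathbb E[\tau\nabla h(X)]\quad\text{for all smooth }h.\tag{3}$$

*Proof.* Let $p'$ be the conjugate exponent. For a smooth map $F:\mathbb R^d\to\mathbb R^d$ with Jacobian $F'$, put $[F]=\big\|\,\|F'(X)\|_*\big\|_{p'}$. It suffices to show that
$$|\mathbb E\,X\cdot F(X)|\le C\log d\;[F].\tag{4}$$
Indeed, by the Hahn–Banach theorem the functional $F'\mapsto\mathbb E\,X\cdot F(X)$ is then represented by a matrix field $\tau$ with the required norm. The choice $F=he_i$ gives (3).

First let $Y$ have compact support and density $e^{-V}$, with $V-s|x|^2/2$ convex. By (A4), $Y=T(G)$ for an $s^{-1/2}$-Lipschitz map $T$. Put $G_r=rG+\sqrt{1-r^2}\,\tilde G$, where $\tilde G$ is an independent copy of $G$. The Gaussian covariance formula gives
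$$|\operatorname{tr}\operatorname{Cov}(Y,F(Y))|=\Big|\int_0^1\mathbb E\operatorname{tr}\big(F'(Y)T'(G)T'(G_r)^T\big)\,dr\Big|\le s^{-1}\mathbb E\|F'(Y)\|_*.\tag{5}$$

Now use the notation of (A3), and let $s_0=\min(t_0,(pd)^{-4})$. Itô's formula for $\mu_s\cdot\mathbb E_sF(X)$ yields
$$\mathbb E\,X\cdot F(X)=\mathbb E\,\mu_{s_0}\!\cdot(F(X)-\mathbb EF(X))+\int_{s_0}^{t_0}\mathbb E\operatorname{tr}\operatorname{Cov}_s(X,K_sF(X))\,ds+\mathbb E\operatorname{tr}\operatorname{Cov}_{t_0}(X,F(X)).$$
By (A3), for $s\le t_0$,
$$\big\|\,\|K_s\|\,\big\|_p\le2+s^{-1}e^{-c/(ps)}\le Cp.$$
Apply (5) to the conditional distributions, and then Hölder's inequality. The last two terms contribute at most
$$\Big(\int_{s_0}^{t_0}\big(2s^{-1}+s^{-2}e^{-c/(ps)}\big)\,ds+t_0^{-1}\Big)[F]\le C\log d\;[F].$$

For the first term, $d\mu_s=K_s\,dW_s$, so the Burkholder–Davis–Gundy inequality gives $\big\||\mu_{s_0}|\big\|_p\le Cp^2\sqrt{ds_0}$. Applying (A2) to each coordinate gives $\big\||F(X)-\mathbb EF(X)|\big\|_{p'}\le Cd\,[F]$. The product is at most $C[F]$, which proves (4). ∎

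For smooth $h$ define
$$D(h)=\mathbb E[Xh(X)]-\mathbb E\nabla h(X),\qquad N(h)^2=\Lambda^2\,\mathbb E|\nabla h(X)|^2+\mathbb E\|\tau\nabla^2h(X)\|_{HS}^2.$$
We say that $h$ *depends on $j$ directions* if $h=h\circ\pi_W$ for some $W$ with $\dim W\le j$.

**Lemma 2** *Let $k\le m\le d$ be integers, and let $E$ be a uniformly distributed $k$-dimensional subspace. With probability at least $1-2e^{-m}$, for all $j$ and all smooth $h$ that depend on $j$ directions,*
$$|\pi_ED(h)|\le Cd^{-1/2}\big(\sqrt m\,|D(h)|+\sqrt{j\log d}\;N(h)\big).\tag{6}$$

*Proof.* Let $\mathbb H$ be the Hilbert space obtained from the smooth functions under the seminorm
$$\|f\|_{\mathbb H}^2=\Lambda^2\,\mathbb Ef(X)^2+\mathbb E|\tau\nabla f(X)|^2.$$
Define $B_i:\mathbb R^d\to\mathbb H$ by $\langle B_iw,f\rangle_{\mathbb H}=\mathbb E[f(X)\,e_i\cdot(\tau-I)w]$. Then
$$\sum_i\|B_iw\|_{\mathbb H}^2\le\Lambda^{-2}\,\mathbb E|(\tau-I)w|^2\le4|w|^2.$$

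For the adjoints we have $\sum_i|B_i^*f|^2=\|\mathbb E f(\tau-I)\|_{HS}^2$. Identity (3), applied to the functions $x_lf(x)$, gives
$$\mathbb Ef(\tau-I)=\mathbb Ef(XX^T-I)-\mathbb E(\tau\nabla f)X^T.$$
By (A2), $\operatorname{Var}(X^TMX)\le C\|M\|_{HS}^2$ for every matrix $M$. So the first matrix on the right has Hilbert–Schmidt norm at most $C\|f(X)\|_2$. The coordinates of $X$ are orthonormal, so by Bessel's inequality the second has norm at most $(\mathbb E|\tau\nabla f|^2)^{1/2}$. Hence $\sum_i|B_i^*f|^2\le C\|f\|_{\mathbb H}^2$.

The ranges of the $B_i$ span at most $d^2$ dimensions. By (A5), the operator $B_G=\sum G_iB_i$ satisfies $\mathbb E\|B_G\|\le C\sqrt{\log d}$.

Let $h=h\circ\pi_W$ with $\dim W\le j$, and let $(w_l)$ be an orthonormal basis of $W$. By (3), $D(h)=\mathbb E(\tau-I)\nabla h$. Since $\sum_l\|\partial_{w_l}h\|_{\mathbb H}^2=N(h)^2$,
$$|G\cdot D(h)|=\Big|\sum_l\langle B_Gw_l,\partial_{w_l}h\rangle_{\mathbb H}\Big|\le\|B_G\|\sqrt j\,N(h).$$
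Consider the symmetric set of all vectors
$$\frac{D(h)}{\sqrt m\,|D(h)|+\sqrt{j\log d}\,N(h)},$$
over all such $j$ and $h$ with $D(h)\neq0$. Its radius is at most $m^{-1/2}$ and its Gaussian width is at most $C$. Apply (A6) to a uniformly distributed $m$-dimensional subspace that contains $E$. ∎

For an affine map $g(x)=Mx+b$ put
$$\delta(g)=|b|+\|MM^T-I\|+\max_i|(M-I)e_i|.$$

**Lemma 3** *Let $\mathcal F$ be $\mathcal H$ or $\mathcal T$. If a nonsingular affine map $g$ preserves a distribution $Q$, and $\varepsilon=\|P_*-Q\|_{\mathcal F}\le1/20$, then $\delta(g)\le C\varepsilon$.*

*Proof.* Let $X\sim P_*$. For a unit vector $u$ put $\sigma=|M^Tu|$, $\beta=b\cdot u$ and
$$R_u(z)=\hat P_*(zu)-e^{iz\beta}\hat P_*(zM^Tu).$$
If $\mathcal F=\mathcal H$, the distribution functions of $u\cdot X$ and $u\cdot g(X)$ differ by at most $2\varepsilon$. If $\mathcal F=\mathcal T$, then $|R_u(z)|\le2\varepsilon$ for real $z$ with $|z|\le\min(1,1/\sigma)$.

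*Step 1: $\|M\|\le14$ and $|b|\le14$.* For $\mathcal H$ we have $\mathbb P(|u\cdot g(X)|\le2)\ge3/4-4\varepsilon>1/2$. Then (A1) gives $\sigma\le8$, and Chebyshev's inequality gives $|\beta|\le14$.

For $\mathcal T$, suppose that $\max(\sigma,|\beta|)>2$ and take $z=1/\max(\sigma,|\beta|)$. The first term of $R_u(z)$ is within $1/8$ of $1$. If $\sigma\ge|\beta|$, the second has modulus at most $e^{-3/8}$. Otherwise it is within $1/2$ of $e^{\pm i}$. In both cases its distance from $1$ exceeds $0.3$, which contradicts $|R_u(z)|\le0.1$.

*Step 2: cumulants control $\delta(g)$.* Let $\theta$ be the largest difference between corresponding cumulants of $u\cdot X$ and $u\cdot g(X)$, over unit vectors $u$ and orders one to four. We claim that $\delta(g)\le C\theta$. By Step 1 we may assume that $\theta$ is small.

Orders one and two give $|b|\le\theta$ and $\|MM^T-I\|\le\theta$. So $\|M-V\|\le\theta$, where $V$ is the orthogonal factor in the polar decomposition of $M$. By polarization and Property 2, the forms $\kappa_3$ and $\kappa_4$ change by at most $C\theta$ on unit vectors when $V^T$ is applied to all their arguments. The same is therefore true for $V$.

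Put $y=Ve_i$ and evaluate $\kappa_3$ at $(e_i,e_i,x)$ for all unit vectors $x$. Since $e_i\cdot x=y\cdot Vx$, this gives $\sum_l(y_l-y_l^2)^2\le C\theta^2$. Thus $y$ is within $C\theta$ of a vector of zeros and ones. As $|y|=1$, that vector is some $e_{\nu(i)}$, and orthogonality makes $\nu$ a permutation.

Now evaluate $\kappa_4$ at $(e_i,e_{i+1},e_{i+1},e_{i+1})$. Property 2 forces $\nu(i+1)=\nu(i)+1$ for all $i<d$. So $\nu$ is the identity, and the claim follows.

*Step 3: passage to $\varepsilon$.* Every coordinate of $M^Tu-u$ has modulus at most $\delta(g)$. Hence (2) and Step 1 give
$$|R_u(z)|\le C\delta(g)\qquad\text{for complex }z\text{ with }|z|\le1/14.$$
The moments of order at most four are bounded, and cumulants are polynomials in them. So by Step 2 there is a $u$ for which some derivative of $R_u$ at $0$, of order at most four, has modulus at least $c\delta(g)$.

For each smooth $\omega$ with compact support in $(-1/14,1/14)$, we also have
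$$\Big|\int\omega(z)R_u(z)\,dz\Big|\le C_\omega\varepsilon,$$
where $C_\omega$ depends only on $\omega$. For $\mathcal T$ this is immediate. For $\mathcal H$, the integral is a difference of two expectations of the Schwartz function $y\mapsto\int\omega(z)e^{izy}dz$, and we integrate by parts.

If the lemma failed, there would be a sequence of examples, in possibly varying dimensions, with $\varepsilon/\delta(g)\to0$. By Montel's theorem, a subsequence of the functions $R_u/\delta(g)$ would converge on the disc $|z|<1/14$. The limit would be analytic, would have a nonzero derivative of some order at $0$, and would vanish on a real interval. This is impossible. ∎

**Lemma 4** *Let random vectors $Y,Y'$ satisfy the Poincaré inequality with constant $K$, and let their distributions be within $\varepsilon\le1/6$ in total variation. Then their cumulant tensors of order $r=2,3$ differ by at most $C_K\sqrt\varepsilon$ in Hilbert–Schmidt norm, where $C_K$ depends only on $K$.*

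*Proof.* Put $Z=\sum_{a=1}^re^{2\pi ia/r}Y_a$, where the $Y_a$ are independent copies of $Y$. Then $\mathbb EZ^{\otimes l}=0$ for $0<l<r$, and $\mathbb EZ^{\otimes r}=r\kappa_r(Y)$.

Let $B$ be a real symmetric tensor with $\|B\|_{HS}=1$. All derivatives of $\langle B,Z^{\otimes r}\rangle$ of orders $1,\dots,r-1$ in the $Y_a$ have mean zero. So $r$ applications of the Poincaré inequality bound its variance by a constant $v$ that depends only on $K$. The same holds with $Y'$ in place of $Y$.

The distributions of these two scalar variables have a common part of mass at least $1-r\varepsilon\ge1/2$. By the Cauchy–Schwarz inequality, each of the two means is within $2\sqrt{vr\varepsilon}$ of the mean of the normalized common part. Take the supremum over $B$. ∎

**Proof of Theorem 1.** We may assume that $P$ has compact support. Indeed, its standardized restrictions to large balls converge to it in total variation, and the set of $E$ that work for infinitely many of them has the required probability. We may also assume that $m=\lceil k+\ell\rceil\le d$, since otherwise the bounds are trivial. Fix $E$ for which (6) holds.

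Let $F=F\circ\pi_W$ be smooth with bounded derivatives, where $\dim W\le j$. Let $(v_i)$ be an orthonormal basis of $\pi_EW$. It has at most $\min(j,k)$ elements. Put
$$J_s=\pi_{E^\perp}+\sqrt{1-s}\,\pi_E,\qquad X_s=J_sX+\sqrt s\,\pi_EG,\qquad h_{i,s}(x)=\mathbb E(\partial_{v_i}F)(J_sx+\sqrt s\,\pi_EG).$$
Then $X_0\sim P$, $X_1\sim P^E$, and each $h_{i,s}$ depends on $j$ directions. Gaussian integration by parts gives
$$\frac d{ds}\mathbb EF(X_s)=\sum_i\Big(\frac12\mathbb E\,\partial_{v_i}^2F(X_s)-\frac{\mathbb E\,(v_i\cdot X)\,\partial_{v_i}F(X_s)}{2\sqrt{1-s}}\Big)=-\frac{\sum_iv_i\cdot D(h_{i,s})}{2\sqrt{1-s}}.$$
By (6),
$$|PF-P^EF|\le\frac C{\sqrt d}\int_0^1\sum_i\Big(\sqrt m\,|D(h_{i,s})|+\sqrt{j\log d}\,N(h_{i,s})\Big)\frac{ds}{\sqrt{1-s}}.\tag{7}$$

*The classes $\mathcal M_j$ and $\mathcal T$.* The derivatives of $F\in\mathcal M_j$ are Hermite coefficients of a function bounded by one. By Bessel's inequality, $\|\nabla^rF\|_{HS}^2\le r!$ everywhere. Therefore
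$$\sum_i\big(h_{i,s}^2+|\nabla h_{i,s}|^2+\|\nabla^2h_{i,s}\|_{HS}^2\big)\le C$$
pointwise. Since $|\mathbb EXh(X)|\le\|h(X)\|_2$, it follows that $\sum_i|D(h_{i,s})|^2\le C$ and $\sum_iN(h_{i,s})^2\le C\Lambda^2$. The Cauchy–Schwarz inequality in (7) gives the bound for $\mathcal M_j$. The bound for $\mathcal T$ follows from (1).

*The class $\mathcal H$.* Let $|u|=1$, $t\in\mathbb R$ and $\eta=(\ell/d)^{1/5}\in[d^{-1/5},1]$. Take $F(x)=\Phi((t-u\cdot x)/\eta)$, where $\Phi$ is the standard normal distribution function. Put $\rho=|\pi_Eu|$, which we may assume positive. Now $j=1$ and $v_1=\pi_Eu/\rho$, so
$$h_{1,s}(x)=\rho\,\varphi_s'(u_s\cdot x),\qquad u_s=J_su,\qquad \varphi_s(y)=\Phi\Big(\frac{t-y}{\eta_s}\Big),\qquad \eta_s^2=\eta^2+s\rho^2.$$

We have $|u_s|^2=1-s\rho^2$. If $|u_s|\ge1/2$, then $u_s\cdot X$ has density at most $2$ by (A1). Otherwise $3/4\le\eta_s^2\le2$. In both cases,
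$$\|\varphi_s^{(l)}(u_s\cdot X)\|_a\le C\eta_s^{1/a-l}\qquad(l=1,2,3,\quad a\ge1).$$
This gives $|D(h_{1,s})|\le C\rho/\eta_s$. Next take $1/a=1/2-1/p$. Hölder's inequality and $\eta_s^{-1/p}\le e$ give
$$N(h_{1,s})\le\rho\Lambda\big(\|\varphi_s''(u_s\cdot X)\|_2+\|\varphi_s'''(u_s\cdot X)\|_a\big)\le C\rho\Lambda\eta_s^{-5/2}\le C\Lambda\eta^{-3/2}\rho/\eta_s.$$
Since $\rho/\eta_s\le s^{-1/2}$, the right side of (7) is at most
$$C\big(\sqrt{m/d}+\eta^{-3/2}\sqrt{\ell/d}\big)\le C\big(\sqrt{k/d}+\eta\big).$$
Under both $P$ and $P^E$, the variable $u\cdot x$ has density at most one. So replacing $F$ by the indicator of $\{u\cdot x\le t\}$ costs at most $C\eta$. ∎

**Proof of Theorem 2.** Let $Q\in\mathcal E_{\mathcal S}$. It is preserved by an affine conjugate of $\mathcal S$. The Haar average of the linear parts of this conjugate is a projection of rank $d-k$. So some element $g(x)=Mx+b$ has $\operatorname{tr}(I-M)\ge k$. The eigenvalues $\lambda_i$ of $M$ have modulus one, and Schur's inequality gives
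$$\sum_i|(M-I)e_i|^2\ge\sum_i|\lambda_i-1|^2=2\operatorname{tr}(I-M)\ge2k.\tag{8}$$
Thus $\delta(g)\ge\sqrt{2k/d}$, and Lemma 3 proves the bounds for $\mathcal H$ and $\mathcal T$. By (1), it also proves the bound for $\mathcal M_1$.

Let $j\ge2$, and suppose that $\varepsilon=\|P_*-Q\|_{\mathcal M_j}$ is below a small absolute constant. We show that $jk/d\le C\varepsilon$. By (1) and Lemma 3, $\delta(g)\le C\varepsilon$. In particular $\|M\|\le2$.

Let $X\sim P_*$ and $\dim W\le j$, and put
$$Y=\pi_W(X+2G),\qquad Y'=\pi_W(g(X)+2G).$$
Each can be generated from a noisy projection of dimension at most $j$, by an affine map followed by the addition of independent Gaussian noise. For $Y'$ one projects onto $M^TW$ and uses $MM^T\le4I$. Replacing $P_*$ by $Q$ therefore changes each distribution by at most $\varepsilon/2$ in total variation, and it makes the two equal. By (A2), Lemma 4 applies to $Y$ and $Y'$ with an absolute constant $K$.

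Write $M=RV$, with $R$ positive definite and $V$ orthogonal. Second cumulants give $\|\pi_W(R^2-I)\pi_W\|_{HS}\le C\sqrt\varepsilon$. Choosing $W$ spanned by eigenvectors, we see that the $j$ largest squared eigenvalues of $R^2-I$ sum to at most $C\varepsilon$. Since $R-I=(R^2-I)(R+I)^{-1}$,
$$\|\pi_W(R-I)\|_{HS}\le C\sqrt\varepsilon\qquad\text{whenever }\dim W\le j.\tag{9}$$

The third cumulant tensor of $g(X)$ is $\gamma\sum_l(RVe_l)^{\otimes3}$. After projecting it onto $W^{\otimes3}$, remove $R$ from one factor at a time. The vectors $Ve_l$ are orthonormal, so by (9) each removal costs at most $C\sqrt\varepsilon$. Put $U_l=(Ve_l)^{\otimes3}-e_l^{\otimes3}$ and $U=\sum_lU_l$. Lemma 4 now gives
$$\|\pi_W^{\otimes3}U\|_{HS}\le C\sqrt\varepsilon\qquad\text{whenever }\dim W\le j.\tag{10}$$

By (8), there is a set $\mathcal I$ of $\lfloor j/2\rfloor$ indices with $\sum_{i\in\mathcal I}|(M-I)e_i|^2\ge jk/(2d)$. Put
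$$H^2=\sum_{i\in\mathcal I}|(V-I)e_i|^2,\qquad U_{\mathcal I}=\sum_{i\in\mathcal I}U_i,\qquad W=\operatorname{span}\{e_i,Ve_i:i\in\mathcal I\}.$$
By (9), $\sqrt{jk/(2d)}\le H+C\sqrt\varepsilon$.

Since $\delta(g)$ is small, $V_{ii}$ is the largest entry in its row and in its column. Hence
$$\langle U,U_i\rangle=2-\sum_lV_{li}^3-\sum_lV_{il}^3\ge2-2V_{ii}=|(V-I)e_i|^2.$$
Changing one tensor factor at a time writes $U_{\mathcal I}$ as three sums, each with orthogonal terms and norm $H$. So $\|U_{\mathcal I}\|_{HS}\le3H$. As $U_{\mathcal I}\in W^{\otimes3}$, inequality (10) gives
$$H^2\le\langle U,U_{\mathcal I}\rangle\le CH\sqrt\varepsilon.$$
Therefore $H\le C\sqrt\varepsilon$, and $jk/d\le C\varepsilon$. ∎

## 6. Conclusion

In the ranges of Corollary 1, the order of the largest asymmetry of a log-concave distribution depends on the group only through the number of dimensions it moves. When $k=o(d)$, half-spaces and characteristic functions on the unit ball lose the signal at every isotropic log-concave alternative. This includes $P_*$, which stays far from the hypothesis in total variation. So, for these groups and classes, the consistency theory of [1] cannot be strengthened to a dimension-free lower bound on its measure of asymmetry.

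Our results concern population quantities, and we have not derived the finite-sample power of the bootstrap test. The exact order also remains open for small $k$. For a single mirror, $\Delta_{\mathcal T}$ lies between $cd^{-1/2}$ and $Cd^{-1/2}\log^{3/2}d$, while $\Delta_{\mathcal H}$ lies between $cd^{-1/2}$ and $Cd^{-1/5}\log^{3/5}d$.

## 7. Appendix

**(A1)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [14].

**(A2)** *The Kannan–Lovász–Simonovits theorem* [15,16]. If $X\sim P\in\mathcal L_d$, then $\operatorname{Var}h(X)\le C\,\mathbb E|\nabla h(X)|^2$. The Poincaré and Cheeger inequalities are equivalent for log-concave measures (see [17]), so also $\|h(X)-\mathbb Eh(X)\|_a\le C\big\||\nabla h(X)|\big\|_a$ for $1\le a\le2$.

**(A3)** *Stochastic localization* [10,17,18]. Let $X\sim P\in\mathcal L_d$ have compact support. Observe $sX+B_s$, where $B$ is an independent standard Brownian motion. Write $\mathbb E_s$ and $\operatorname{Cov}_s$ for conditioning on the observations up to time $s$, and put $\mu_s=\mathbb E_sX$ and $K_s=\operatorname{Cov}_s(X,X)$.

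The conditional density of $X$ has the form $e^{-V}$ with $V-s|x|^2/2$ convex, and $\|K_s\|\le1/s$. There is a Brownian motion $W$ such that $d\,\mathbb E_sF(X)=\operatorname{Cov}_s(F(X),X)\,dW_s$. Finally,
$$\mathbb P(\|K_s\|\ge2)\le e^{-c/s}\qquad\text{for }s\le t_0=c/\log d.$$
This is Lemma 5.2 of [18]. There the range is $s\le c/(\kappa^2\log d)$, where the third-moment parameter $\kappa^2$ is at most four times the largest Poincaré constant in $\mathcal L_d$. By (A2), $\kappa$ is bounded.

**(A4)** *Caffarelli's contraction theorem* [19]. A distribution with density $e^{-V}$, where $V-s|x|^2/2$ is convex, is the image of the standard Gaussian distribution under an $s^{-1/2}$-Lipschitz map.

**(A5)** *The noncommutative Khintchine inequality* [20, Theorem 4.1.1]. For $d_1\times d_2$ matrices $B_i$,
$$\mathbb E\Big\|\sum G_iB_i\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big(\Big\|\sum B_i^*B_i\Big\|,\Big\|\sum B_iB_i^*\Big\|\Big).$$

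**(A6)** *Random projections* [21, Theorem 7.7.1]. Let $\mathcal K\subset\mathbb R^d$ be bounded and symmetric, and let $E$ be a uniformly distributed $m$-dimensional subspace. With probability at least $1-2e^{-m}$,
$$\sup_{x\in\mathcal K}|\pi_Ex|\le Cd^{-1/2}\Big(\mathbb E\sup_{x\in\mathcal K}G\cdot x+\sqrt m\sup_{x\in\mathcal K}|x|\Big).$$
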